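\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof That Action-Dependent Reward Shaping\\ Preserves Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intrinsic rewards help an agent explore, but they can also change which policies are optimal. Action-Dependent Optimality-Preserving Shaping (ADOPS), due to Forbes et al., corrects an arbitrary intrinsic reward using the value functions of the current policy. Their main theorem says that this preserves the optimal policies, provided that training ends at a ``stable'' policy. We give a short, self-contained proof. The correction clips a single random variable, and one switch of action then shows that the stable policies are exactly the optimal ones. We also show that an equality of maximizing actions asserted in the original proof can fail when optimal actions are tied, and we determine exactly when it holds.
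\end{abstract}

\section{Introduction}

Reinforcement learning agents in sparse-reward environments are often given a shaping reward, such as an Intrinsic Motivation (IM) bonus, in addition to the reward for their task. An agent may then learn to collect the bonus and neglect the task. Potential-Based Reward Shaping (PBRS) prevents this by making the shaping return independent of the action chosen \citep{ng}.

\citet{adops} introduced ADOPS, which lets the shaping return depend on the action. Their main result (their Theorem~5.2) is that ADOPS nevertheless preserves the set of optimal policies. Their proof expands the reward using three indicator functions and determines the sign of each term. It then compares two sets of maximizing actions through two arguments by contradiction, each with a pair of auxiliary policies, and ends with an appeal to the Bellman optimality equation. We know of no other proof. Ours differs in three ways:

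\begin{enumerate}
\item \textbf{One clip replaces the indicator functions.} The shaped advantage is the mean of either $\min(Z,-\epsilon)$ or $\max(Z,0)$ for a single random variable $Z$, so its sign can be read off.

\item \textbf{One direct argument gives both directions.} We compare the values of a policy before and after one switch of action. This shows at once that stable policies are optimal and that optimal policies are stable. The only tool is a telescoping sum, which we prove.

\item \textbf{Ties are accounted for.} The original proof asserts that the shaped and extrinsic Q-functions of a stable policy have the same maximizers. We obtain this wherever the optimal action is unique or the policy is greedy for its shaped Q-function. In the remaining case the assertion is false, although the set of optimal policies is still preserved.
\end{enumerate}

\section{Background and Related Work}

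We first place ADOPS among other shaping methods, and then credit the ideas that our proof uses.

\subsection{Intrinsic Motivation and Reward Shaping}

Curiosity \citep{pathak} and Random Network Distillation \citep{burda} are common IM rewards, and neither need preserve optimality. \citet{ng} proved that shaping rewards of the form $\gamma\Phi(s')-\Phi(s)$ do. \citet{pbim,grm} convert IM rewards to a potential-based form in episodic environments. \citet{skalse} characterize the fixed reward transformations that preserve optimal policies by a one-step inequality. The ADOPS reward is not fixed, since it changes with the policy. The survey of \citet{survey} records the ADOPS guarantee together with its stability assumption.

\subsection{Policy Improvement}

Lemma~\ref{lem:compare} is the policy improvement principle of \citet{howard}, and the identity behind it is the performance difference lemma of \citet{kakade}. It is classical that deterministic policies differing in one state are comparable, and that a suboptimal policy can be improved in one state; see \citet[Lemma~3 and Theorem~2]{mansour}. The sign equivalence in Equation~\eqref{eq:sign} and the use of one-state switches to study ADOPS are due to \citet{adops}. Our contribution is a shorter derivation of that equivalence and a shorter route from it to the theorem. We assume none of these results.

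\section{Preliminaries and Previous Methods}\label{sec:prelim}

Let $M$ be a Markov Decision Process with countable state and action sets, reward $R$, and discount $\gamma\in[0,1]$. A state may record the time step, or the whole history if the rewards require it. Rewards and values are zero once an episode has ended. Policies may be randomized, and we say that $\pi$ \emph{takes} $a$ at $s$ if $\pi(a|s)>0$.

Write $V_E^\pi$ and $Q_E^\pi$ for the extrinsic value functions of $\pi$, and
\[
A_E^\pi(s,a)=Q_E^\pi(s,a)-V_E^\pi(s)=\E\big[R+\gamma V_E^\pi(s')\mid s,a\big]-V_E^\pi(s)
\]
for its extrinsic advantage. A policy is \emph{optimal} if it maximizes $V_E^\pi(s)$ at every $s$. The values of an optimal policy are denoted $V_E^*$ and $Q_E^*$.

Let $\E_s^\sigma$ denote expectation when following $\sigma$ from $s$. We use the usual convention that expected returns converge absolutely and have vanishing tails: for all $\pi$, $\sigma$ and $s$,
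\begin{equation}\label{eq:tail}
\gamma^n\,\E_s^\sigma\big|V_E^\pi(s_n)\big| \text{ is finite and tends to } 0 \text{ as } n\to\infty .
\end{equation}
This holds, for instance, if $R$ is bounded and either $\gamma<1$ or episodes have bounded length. \citet{adops} leave such conditions implicit; Section~\ref{sec:tail} shows that one is needed.

\subsection{Action-Dependent Optimality-Preserving Shaping (ADOPS)}

Fix $\epsilon>0$ and an arbitrary shaping reward $F$. When the current policy is $\pi$, ADOPS pays $F'=F+F_2$ on the transition $(s,a,s')$, where
\begin{equation}\label{eq:adops}
F_2=\begin{cases}
\min\big(0,\;V_E^\pi-Q_E^\pi+V_I^\pi-\gamma V_I^\pi(s')-F-\epsilon\big) & \text{if } Q_E^\pi<V_E^\pi,\\[2pt]
\max\big(0,\;V_E^\pi-Q_E^\pi+V_I^\pi-\gamma V_I^\pi(s')-F\big) & \text{if } Q_E^\pi\ge V_E^\pi.
\end{cases}
\end{equation}
The omitted arguments are $s$ and $(s,a)$, and $V_I^\pi$ is the expected return of $F'$ under $\pi$. The shaped value functions are
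\begin{equation}\label{eq:shaped}
V_{IE}^\pi=V_E^\pi+V_I^\pi,\qquad
Q_{IE}^\pi(s,a)=Q_E^\pi(s,a)+\E\big[F'+\gamma V_I^\pi(s')\mid s,a\big].
\end{equation}
As in the original paper, these quantities are taken to exist and be finite. Since $F'$ and $V_I^\pi$ are defined in terms of each other, they need not be unique. The proof applies to every choice.

\section{A Condition For Comparing Policies}

We need one fact about the unshaped environment. For policies $\pi$ and $\sigma$, let
\[
A_E^\pi(s,\sigma)=\sum_a\sigma(a|s)\,A_E^\pi(s,a).
\]
This is zero at every state where $\sigma$ agrees with $\pi$.

\begin{lemma}\label{lem:compare}
If $A_E^\pi(s,\sigma)\ge0$ for all $s$, then $V_E^\sigma\ge V_E^\pi$. The same holds with both inequalities reversed.
\end{lemma}

\begin{proof}
By the definition of the advantage,
\[
\sum_{t<n}\gamma^t\,\E_s^\sigma A_E^\pi(s_t,\sigma)
=\E_s^\sigma\sum_{t<n}\gamma^t\big(R_t+\gamma V_E^\pi(s_{t+1})-V_E^\pi(s_t)\big).
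\]
The right side telescopes, and by Equation~\eqref{eq:tail} it tends to $V_E^\sigma(s)-V_E^\pi(s)$.
\end{proof}

\section{ADOPS Preserves Optimality}

Because the ADOPS reward moves with the policy, its guarantee concerns the policies at which training can stop. Let $\pi[s\to b]$ be the policy that always chooses $b$ at $s$ and agrees with $\pi$ elsewhere. Following \citet{adops}, call $\pi$ \emph{unstable} if there are a switch $\sigma=\pi[s\to b]$ and an action $a$ that $\pi$ takes at $s$ such that
\begin{equation}\label{eq:unstable}
Q_{IE}^\pi(s,b)\ge V_{IE}^\pi(s)\qquad\text{and}\qquad Q_{IE}^\sigma(s,a)<V_{IE}^\sigma(s).
\end{equation}
Otherwise $\pi$ is \emph{stable}.\footnote{The original definition speaks of the action a policy takes at $s$. We read this as in Section~\ref{sec:prelim}, which changes nothing for deterministic policies and also covers randomized ones.} They make the following assumption on the learner.

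\begin{assumption}\label{ass:stable}
Every policy executed after training has converged is stable.
\end{assumption}

\begin{theorem}\label{thm:main}
For any $F$, the reward $F'=F+F_2$ of Equation~\eqref{eq:adops} preserves the set of optimal policies: a policy is stable under the shaped reward if and only if it is optimal in $M$. Moreover, for every such policy $\pi$ and every state $s$,
\begin{equation}\label{eq:actions}
\big\{a: Q_{IE}^\pi(s,a)\ge V_{IE}^\pi(s)\big\}=\argmax_a Q_E^*(s,a).
\end{equation}
\end{theorem}

\begin{proof}
We first remove the shaping reward from the definition of stability, and then make one switch.

\smallskip
\emph{The clip.} Put $Z=A_E^\pi(s,a)+F+\gamma V_I^\pi(s')-V_I^\pi(s)$. Equations~\eqref{eq:shaped} and~\eqref{eq:adops} read
\[
Q_{IE}^\pi(s,a)-V_{IE}^\pi(s)=\E[Z+F_2\mid s,a],\qquad
Z+F_2=\begin{cases}\min(Z,-\epsilon)&\text{if }A_E^\pi(s,a)<0,\\ \max(Z,0)&\text{if }A_E^\pi(s,a)\ge0.\end{cases}
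\]
Hence, for every policy $\pi$,
\begin{equation}\label{eq:sign}
Q_{IE}^\pi(s,a)\ge V_{IE}^\pi(s)\iff A_E^\pi(s,a)\ge0 .
\end{equation}
So $\pi$ is stable exactly when every switch $\sigma=\pi[s\to b]$ with $A_E^\pi(s,b)\ge0$ satisfies
\begin{equation}\label{eq:back}
A_E^\sigma(s,a)\ge0\quad\text{for all $a$ that $\pi$ takes at $s$.}
\end{equation}

\emph{The switch.} Suppose that $\pi$ is stable or optimal. We show that it is both. Take any $\sigma=\pi[s\to b]$ with $A_E^\pi(s,b)\ge0$. Lemma~\ref{lem:compare} gives $V_E^\sigma\ge V_E^\pi$. We also have $V_E^\pi\ge V_E^\sigma$: this is immediate if $\pi$ is optimal, and if $\pi$ is stable it follows from Equation~\eqref{eq:back} and the lemma with $\pi$ and $\sigma$ exchanged. Equal values give equal advantages, so $A_E^\sigma=A_E^\pi$. In particular, $A_E^\pi(s,b)=A_E^\sigma(s,b)=0$.

Every nonnegative advantage of $\pi$ is therefore zero. Thus $A_E^\pi\le0$, and $\pi$ is optimal by the lemma. Since $A_E^\pi\le 0$ has mean zero under $\pi$ at each state, it vanishes on the actions that $\pi$ takes. As $A_E^\sigma=A_E^\pi$, Equation~\eqref{eq:back} holds, and $\pi$ is stable. Finally, the actions with $A_E^\pi(s,a)\ge0$ are now exactly the maximizers of $Q_E^\pi(s,\cdot)=Q_E^*(s,\cdot)$, so Equation~\eqref{eq:sign} gives Equation~\eqref{eq:actions}.
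\end{proof}

Under Assumption~\ref{ass:stable}, training can therefore converge only to optimal policies, and the assumption excludes none of them. Equation~\eqref{eq:actions} says that $Q_{IE}^\pi$ ranks every optimal action strictly above every suboptimal one. In particular, every maximizer of $Q_{IE}^\pi(s,\cdot)$ is an optimal action. It also gives
\begin{equation}\label{eq:argmax}
\argmax_a Q_{IE}^\pi(s,a)=\argmax_a Q_E^*(s,a)
\end{equation}
whenever the optimal action at $s$ is unique, and whenever $\pi$ is \emph{greedy} at $s$. Here greedy means that the shaped Bellman optimality equation $V_{IE}^\pi(s)=\max_aQ_{IE}^\pi(s,a)$ holds.

The proof never uses the fact that $V_I^\pi$ is the true intrinsic value. The theorem thus holds with any intrinsic critic in place of $V_I^\pi$, however inaccurate, as long as the same critic is used in Equations~\eqref{eq:adops} and~\eqref{eq:shaped}. The extrinsic values are assumed exact, as they are in the original theorem.

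\section{Limits of the Guarantee}

This section is not needed for Theorem~\ref{thm:main}. It explains the two conditions that we have made explicit.

\subsection{Tied Actions}

\citet{adops} assert Equation~\eqref{eq:argmax} for all stable policies, but it holds only where they are greedy. Indeed, $V_{IE}^\pi(s)$ is an average of $Q_{IE}^\pi(s,\cdot)$ over the actions that $\pi$ takes, and these are optimal actions. If Equation~\eqref{eq:argmax} holds, they all maximize $Q_{IE}^\pi(s,\cdot)$, so $\pi$ is greedy at $s$.

A stable policy need not be greedy. Consider a one-step episode with two actions $a$ and $b$, where $R=0$, $F(a)=0$ and $F(b)=1$. All extrinsic advantages vanish, so $F'=\max(F,V_I^\pi)$. For the policy $\pi$ that always chooses $a$, the value $V_I^\pi=0$ is consistent, and it gives $F'=F$. This policy is optimal, hence stable. Yet the left side of Equation~\eqref{eq:argmax} is $\{b\}$ and the right side is $\{a,b\}$. The shaping reward has broken a tie between two optimal actions.

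Whether ties are broken depends on the choice of $V_I^\pi$. Suppose that $|F|\le c$. At nonterminal states, let $U(s)=c/(1-\gamma)$ if $\gamma<1$, or let $U(s)=c(N-t)$ at time $t$ if episodes last at most $N$ steps. Then $F\le U(s)-\gamma U(s')$. For an optimal policy $\pi$, setting $V_I^\pi=U$ in Equation~\eqref{eq:adops} gives $F'=U(s)-\gamma U(s')$ on every optimal action. The return of $F'$ under $\pi$ telescopes to $U$, so this choice is consistent, and $Q_{IE}^\pi=V_{IE}^\pi$ on every optimal action. With this choice, Equation~\eqref{eq:argmax} holds for all optimal policies at all states.

\subsection{Undiscounted Endless Episodes}\label{sec:tail}

The theorem can fail without Equation~\eqref{eq:tail}. Take $\gamma=1$, $F=0$ and two states. In each, the agent may end the episode with reward $-1$ or move to the other state with reward $0$. The policy that always ends the episode has all extrinsic advantages equal to zero, and so does each of its one-state switches. By Equation~\eqref{eq:sign}, which does not use Equation~\eqref{eq:tail}, this policy is stable. Its value is $-1$, whereas moving forever has value $0$.

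\section{Conclusion}

ADOPS clips the shaped advantage so that it is negative exactly when the extrinsic advantage is. Stability depends only on these signs, and a single switch shows that it is equivalent to optimality. At an optimal policy, the intrinsic reward can break ties among the optimal actions, but it cannot raise any other action to their level.

\appendix
\section{Additional Proofs}

\subsection{The ``Ideal'' ADOPS Reward}

\citet{adops} also study an ideal reward, obtained by using $V_E^*$, $Q_E^*$ and $V_I^*$ in Equation~\eqref{eq:adops}. Here $V_I^*(s)$ is the largest expected return of $F'$ from $s$ among optimal policies. Their Theorem~B.2 establishes the two conditions below, which also follow quickly from the clip. We take $V_I^*$ to have vanishing tails in the sense of Equation~\eqref{eq:tail}.

\begin{theorem}
Under the ideal reward, every optimal policy $\pi$ has $V_{IE}^\pi=V_E^*+V_I^*$. Moreover, $Q_{IE}^\pi(s,a)<V_{IE}^\pi(s)$ whenever $a\notin\argmax_b Q_E^*(s,b)$.
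\end{theorem}

\begin{proof}
The actions that $\pi$ takes have $Q_E^*=V_E^*$, so along its trajectories $F'\ge V_I^*(s)-\gamma V_I^*(s')$. Telescoping gives $V_I^\pi\ge V_I^*$, and equality follows because $V_I^*$ is the maximum. This is the first claim. It also shows that the ideal reward coincides with the reward of Equation~\eqref{eq:adops} for $\pi$, so Equation~\eqref{eq:sign} gives the second.
\end{proof}

\end{document}
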